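\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[margin=.9in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exm}[thm]{Example}

\newcommand{\W}{\mathcal{W}_c}
\newcommand{\F}{\mathcal{F}}
\newcommand{\PY}{\mathcal{P}(Y)}
\newcommand{\R}{\mathbb{R}}

\title[Sharp conditions for nestedness]{Sharp conditions for nestedness in multi- to one-dimensional variational problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine when the minimizer of an optimal transport cost plus a congestion term is nested, for multi-dimensional agents choosing among finitely many ordered strategies. Abdul Halim, Omarov and Pass gave a sufficient condition which asks for congestion to be strong relative to the cost. We give a necessary and sufficient criterion, and derive from it an explicit sufficient condition which contains theirs. We then characterize the models which are nested regardless of the form of the congestion and the intensity of preferences: it is necessary and sufficient to test the chords of one curve computed from the data. In the parabolic example of those authors, nestedness holds for every curvature and every congestion function. The method also applies to a continuum of strategies. There it shows that the minimizer in the quarter disk model is nested for every arc of the quarter circle, which answers a question of Nenna and Pass.
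\end{abstract}

\maketitle

\section{Introduction}

Many equilibrium models with a large population of heterogeneous agents lead to a minimization of the form
\begin{equation}\label{var}
\min_{\nu\in\PY}\left\{\W(\mu,\nu)+\F(\nu)\right\}.
\end{equation}
Here the types of the agents are distributed on $X\subset\R^d$ according to $\mu$, the unknown $\nu$ records how often each strategy in $Y$ is played, and $\W$ is the optimal transport cost. This is the case for Cournot--Nash equilibria \cite{BC16}, for models of cities \cite{BS} and for hedonic markets \cite{CMN}. We are concerned with \emph{congestion}, where $\F$ is the sum, or the integral, of a convex function $f$ of the weights of $\nu$.

For one-dimensional $Y$, Chiappori, McCann and Pass \cite{CMP} identified a property of $(c,\mu,\nu)$, called \emph{nestedness}, under which the optimal map can be written down one level set at a time. Abdul Halim and Pass \cite{AP} adapted it to finite $Y$. Since $\nu$ is unknown in \eqref{var}, one would like to recognize nestedness from $c$, $\mu$ and $f$ alone. Sufficient conditions were found by Nenna and Pass for an interval \cite[Theorem 11]{NP}, and by Abdul Halim, Omarov and Pass for a finite set \cite[Theorem 3.2]{AOP}; the latter paper also develops fast solvers for the nested case.\footnote{Statement numbers and comparisons refer to the arXiv versions of \cite{AOP,NP,NPnote}. For numerical methods which do not rely on nestedness, see \cite{BK,CNOP}.} Both results rest on a lower bound for $\nu$ obtained from the Lipschitz constant of $c$. This bound tends to zero when $f$ is multiplied by a small constant, and it can never show that nestedness fails. For the cost $-x_1y-x_2y^2/A$ on the unit square, with entropic congestion, the range obtained in \cite[Example 3.3]{AOP} is $A>e^2$. For transport from a quarter disk to an arc of length $\overline y\le\pi/2$, the arguments of \cite{NP} reach $\overline y\approx0.66$, and the remaining lengths are left open in \cite[Remark 13]{NP}.

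Our aim is to replace \cite[Theorem 3.2]{AOP} by sharp statements. We do not estimate the minimizer itself. We study instead the three-term recursion which it would satisfy if it were nested. This recursion always has exactly one solution, and the minimizer is nested if and only if that solution is (Theorem \ref{exact}). The recursion obeys a maximum principle. Let $\beta_i$ be the proportion of agents who prefer the $i$-th strategy to the next one when there is no congestion. Then each edge of the graph of the cumulative distribution of the solution lies on a chord of the graph of $\beta$. This yields an explicit sufficient condition (Theorem \ref{main}) which contains \cite[Theorem 3.2]{AOP}. Conversely, every chord is approached by solutions of suitably rescaled problems. Testing the chords is therefore necessary and sufficient for nestedness to hold for all congestion functions and all intensities of preferences (Theorem \ref{sharp}). The same test covers every symmetric convex $\F$, including capacity constraints (Corollary \ref{symmetric}).

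In the parabolic example with $y_i=i/N$ we obtain nestedness for all $A>0$ and all $f$, as a special case of a complete classification in any dimension (Example \ref{cube}). In the quarter disk model we obtain it for all arcs and all $f$ (Corollary \ref{disk}).

Our sufficient conditions in the discrete case hold under the hypotheses of \cite{AOP}. For necessity we also assume that $X$ is connected and that $\mu$ has full support. The equivalences concern a closed version of nestedness, in which consecutive interfaces may touch. Under the same assumptions it coincides with the usual notion for bilinear and quadratic costs, and for other costs it can differ from it only in a case of equality (Lemma \ref{compare}).

Several ingredients come from earlier work. The recursion underlies the algorithm in \cite[Appendix B]{AOP}, and its continuous counterpart appears in \cite[Section 3.2]{NP} and \cite[Section 4.1]{NPnote}. In those papers it serves to describe and compute nested solutions, whereas we use it to prove nestedness. Keeping only comparisons between adjacent options, and verifying the others afterwards, is a classical device in screening \cite{MR}. Maximum and comparison principles for the density of the minimizer of \eqref{var} are also well known; see \cite[Section 7.4.1]{S} and \cite{JKT,LS}. Ours controls the density jointly with the cumulative mass, which is the information that nestedness requires.

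Section \ref{sec:ot} expresses nestedness through cumulative masses. Section \ref{sec:energy} contains the results for finitely many strategies, followed by examples, and Section \ref{sec:cont} treats an interval of strategies. An elementary construction needed for necessity is carried out in Appendix \ref{app}.

\section{Nestedness of optimal transport}\label{sec:ot}

\subsection{Optimal transport}
Let $X\subset\R^d$ be open and bounded, and let $\mu\in\mathcal P(X)$. Until Section \ref{sec:cont} we take $Y=\{y_1<\dots<y_N\}\subset\R$ with $N\ge3$, and each $c(\cdot,y_i)$ is bounded and $C^1$ on $X$. We identify $\nu\in\PY$ with its vector of weights, and write
\[
m_i=\nu_1+\dots+\nu_i,\qquad m_0=0,\qquad g_i(x)=c(x,y_{i+1})-c(x,y_i).
\]
As in \cite{AOP}, we always assume
\begin{enumerate}[label=(H\arabic*)]
\item\label{H1} for $1\le i\le N-1$, $Dg_i$ does not vanish on $X$ and the level sets of $g_i$ are $\mu$-null.
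\end{enumerate}
The following assumption is in force only where it is mentioned:
\begin{enumerate}[label=(H\arabic*),start=2]
\item\label{H2} $X$ is connected and $\mu$ charges every nonempty open subset of $X$.
\end{enumerate}

The cost $\W(\mu,\nu)$ is the minimum of $\int c\,d\gamma$ over couplings $\gamma$ of $\mu$ and $\nu$; it is convex and continuous in $\nu$ (see \cite{S} for background). For $v\in\R^N$ put $v^c(x)=\min_j\{c(x,y_j)-v_j\}$. Then
\begin{equation}\label{dual}
\W(\mu,\nu)\ge\int_Xv^c\,d\mu+v\cdot\nu,
\end{equation}
and we call $v$ a \emph{potential} for $\nu$ when equality holds. This happens exactly when some coupling, and then every optimal one, is concentrated on pairs $(x,y_j)$ at which the minimum defining $v^c(x)$ is attained. In particular each $v$ is a potential for some measure. It follows that the potentials for $\nu$ are the subgradients at $\nu$ of the function $\W(\mu,\cdot)$ on $\PY$.

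\subsection{Discrete nestedness in terms of cumulative masses}
Set
\[
X_\ge^N(y_i,k)=\{x\in X:g_i(x)\ge k\},\qquad G_i(k)=\mu\big(X_\ge^N(y_i,k)\big),
\]
and define $X_>^N(y_i,k)$ with a strict inequality. By \ref{H1}, $G_i$ is continuous and nonincreasing, and it maps $I_i=[\inf g_i,\sup g_i]$ onto $[0,1]$. For $m\in[0,1]$, let $S_i(m)=X_\ge^N(y_i,k)$, where $G_i(k)=m$. Up to a $\mu$-null set, this does not depend on the choice of $k$.

\begin{defn}
Let $\nu\in\PY$ and choose $k_i$ with $G_i(k_i)=m_i$. Following \cite{AP,AOP}, $(c,\mu,\nu)$ is \emph{discretely nested} if $X_\ge^N(y_i,k_i)\subset X_>^N(y_{i+1},k_{i+1})$ whenever $1\le i\le N-2$ and $\nu_{i+1}>0$. We call it \emph{weakly nested} if $S_i(m_i)\subset S_{i+1}(m_{i+1})$ up to a $\mu$-null set for $1\le i\le N-2$. When $c$ and $\mu$ are understood, we apply these terms to $\nu$.
\end{defn}

For positive weights, discrete nestedness implies weak nestedness. Recall the minimal mass difference of \cite{NP,AOP},
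\[
D_\mu^{\min}(y_i,k)=G_{i+1}(k_{\max})-G_i(k),\qquad k_{\max}=\inf\big\{g_{i+1}(x):x\in X_\ge^N(y_i,k)\big\}.
\]
The inequality $D_\mu^{\min}(y_i,k_i)<\nu_{i+1}$ says that $G_{i+1}(k_{\max})<G_{i+1}(k_{i+1})$, which forces $k_{i+1}<k_{\max}$. Thus, as shown in \cite[Theorem 2.4]{AOP},
\begin{equation}\label{strict}
D_\mu^{\min}(y_i,k_i)<\nu_{i+1}\ \text{ for }1\le i\le N-2\quad\Longrightarrow\quad\nu\text{ is discretely nested.}
\end{equation}
We use a version of this quantity indexed by mass. Put $D_i(0)=0$ and, for $0<m\le1$,
\[
D_i(m)=G_{i+1}(\kappa)-m,\qquad\text{where $\kappa$ is the $\mu$-essential infimum of $g_{i+1}$ on $S_i(m)$.}
\]

\begin{lem}\label{compare}
\begin{enumerate}[label=(\alph*)]
\item For $m,m'\in[0,1]$, we have $S_i(m)\subset S_{i+1}(m')$ up to a null set if and only if $D_i(m)\le m'-m$. The set of such pairs $(m,m')$ is closed. In particular, $\nu$ is weakly nested if and only if $D_i(m_i)\le\nu_{i+1}$ for $1\le i\le N-2$.
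\item If $G_i(k)>0$, then $D_i(G_i(k))\le D_\mu^{\min}(y_i,k)$, with equality under \ref{H2}.
\item Assume \ref{H2}, and let $\nu$ be weakly nested with positive weights. If the inequalities $D_i(m_i)\le\nu_{i+1}$ are all strict, or if the $g_i$ are all affine, then $\nu$ is discretely nested.
\end{enumerate}
\end{lem}

\begin{proof}
(a) The case $m=0$ is trivial. For $m>0$, the set $X_\ge^N(y_{i+1},k)$ contains almost all of $S_i(m)$ exactly when $k\le\kappa$. The smallest such set has mass $m+D_i(m)$, which gives the equivalence. Closedness holds because $m\mapsto\mathbf 1_{S_i(m)}$ is an isometry from $[0,1]$ into $L^1(\mu)$.

(b) Clearly $k_{\max}\le\kappa$. By \ref{H1}, the open set $X_>^N(y_i,k)$ is dense in $X_\ge^N(y_i,k)$. Under \ref{H2}, the infimum of a continuous function on an open set equals its essential infimum, so $k_{\max}=\kappa$.

(c) The first case follows from (b) and \eqref{strict}. In the second case, $k_{\max}=\kappa$ shows that the inclusion $X_\ge^N(y_i,k_i)\subset X_\ge^N(y_{i+1},k_{i+1})$ holds without an exceptional set. Suppose that a point $x$ of the first set satisfies $g_{i+1}(x)=k_{i+1}$. In a neighborhood of $x$, the half-space $\{g_i\ge k_i\}$, which contains $x$, is then included in the half-space $\{g_{i+1}\ge k_{i+1}\}$, which has $x$ on its boundary. The two half-spaces must coincide, contradicting $\nu_{i+1}>0$.
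\end{proof}

Weak nestedness is all that is needed for the explicit solution of the transport problem found in \cite{CMP,AP}. We include the short argument.

\begin{lem}\label{potential}
Let $\nu$ be weakly nested, let $G_i(k_i)=m_i$, and let $v_{i+1}-v_i=k_i$ for $1\le i\le N-1$. Then $v$ is a potential for $\nu$. If \ref{H2} holds and the weights are positive, every potential for $\nu$ differs from $v$ by a constant.
\end{lem}

\begin{proof}
Write $S_i=X_\ge^N(y_i,k_i)$, $S_0=\emptyset$ and $S_N=X$. Up to null sets, the sets $S_j\setminus S_{j-1}$ partition $X$ and have masses $\nu_j$. For almost every $x\in S_j\setminus S_{j-1}$, the increments $g_i(x)-k_i$ of the sequence $i\mapsto c(x,y_i)-v_i$ are negative for $i<j$ and nonnegative for $i\ge j$. The sequence is thus minimal at $j$, and $v$ is a potential.

If $w$ is another potential, then $v^c-w^c=w_j-v_j$ almost everywhere on $S_j\setminus S_{j-1}$. Under \ref{H2}, the continuous function $v^c-w^c$ therefore takes finitely many values on $X$, and so is constant. As every $\nu_j$ is positive, $w-v$ is constant.
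\end{proof}

\section{Internal energy}\label{sec:energy}

By a \emph{congestion function} we mean a continuous, strictly convex, superlinear function $f:[0,\infty)\to\R$ which is $C^1$ on $(0,\infty)$ and satisfies $f'(0^+)=-\infty$. Thus $f'$ is an increasing homeomorphism from $(0,\infty)$ onto $\R$. The problem of \cite[Section 3]{AOP} is
\begin{equation}\label{cong}
\min_{\nu\in\PY}\Big\{\W(\mu,\nu)+\sum_{i=1}^Nf(\nu_i)\Big\}.
\end{equation}
It has a unique minimizer. Its weights are positive, since otherwise the objective would have slope $-\infty$ in the direction of the uniform measure. By convexity, a measure $\nu$ with positive weights is the minimizer if and only if
\begin{equation}\label{opt}
\big(-f'(\nu_i)\big)_{i=1}^N\ \text{ is a potential for }\nu;
\end{equation}
this is the equilibrium condition of \cite{BC16}.

Let us state the result to be improved. Let $M_c$ be the Lipschitz constant of $c$ with respect to $y$, and define $C_0$ and $\nu_j^0$ by
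\[
\sum_{p=1}^N(f')^{-1}\big(C_0+M_c|y_p-y_1|\big)=1,\qquad\nu_j^0=(f')^{-1}\big(C_0-M_c|y_j-y_1|\big).
\]
According to \cite[Theorem 3.2]{AOP}, the minimizer is discretely nested provided that\footnote{The constant $C_0$ is denoted $J_{-M_c|y_i-y_1|}(1)$ in \cite{AOP}, where we read the subscript as a vector, as in the proof of Proposition 3.1 there. The energy is displayed there as $\sum f(\nu_i)\nu_i$, but the optimality condition and the examples are those of \eqref{cong}.}
\begin{equation}\label{old}
\sup_kD_\mu^{\min}(y_i,k)<\nu_{i+1}^0\qquad\text{for }1\le i\le N-2.
\end{equation}

\subsection{An exact criterion}
Combining \eqref{opt} with Lemma \ref{potential} suggests the \emph{reduced system}
\begin{equation}\label{red}
m_i=G_i\big(f'(\nu_i)-f'(\nu_{i+1})\big),\qquad1\le i\le N-1,
\end{equation}
for $\nu\in\PY$ with positive weights. The $i$-th equation links only $m_{i-1}$, $m_i$ and $m_{i+1}$, and no transport problem appears in it.

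\begin{thm}\label{exact}
The system \eqref{red} has exactly one solution $\hat\nu$. If its cumulative masses $\hat m_i$ satisfy
\begin{equation}\label{test}
D_i(\hat m_i)\le\hat\nu_{i+1}\qquad\text{for }1\le i\le N-2,
\end{equation}
then $\hat\nu$ is the minimizer of \eqref{cong}, and it is weakly nested. Under \ref{H2}, condition \eqref{test} is also necessary for the minimizer to be weakly nested.
\end{thm}

\begin{proof}
For $m\in\R$ let
\[
\Phi_i(m)=\min_{k\in I_i}\Big\{km+\int_X(g_i-k)_+\,d\mu\Big\}.
\]
The expression in braces is convex in $k$, with derivative $m-G_i(k)$. Hence $\Phi_i$ is finite and concave, and by Legendre duality its supergradients at $m$ are the minimizing $k$. For $m\in[0,1]$ these are the $k\in I_i$ with $G_i(k)=m$; when $0<m<1$ the restriction $k\in I_i$ is automatic. The function
\[
\sum_{i=1}^Nf(\nu_i)-\sum_{i=1}^{N-1}\Phi_i(m_i)
\]
is continuous and strictly convex on $\PY$. Its unique minimizer has positive weights, because $f'(0^+)=-\infty$. In the variables $m_1,\dots,m_{N-1}$, the necessary and sufficient condition for an interior minimum is that $f'(\nu_i)-f'(\nu_{i+1})$ be a supergradient of $\Phi_i$ at $m_i$ for each $i$. This is \eqref{red}, and the first assertion follows.

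If \eqref{test} holds, then $\hat\nu$ is weakly nested by Lemma \ref{compare}(a). Lemma \ref{potential}, applied with $k_i=f'(\hat\nu_i)-f'(\hat\nu_{i+1})$, shows that it satisfies \eqref{opt}.

Conversely, assume \ref{H2} and suppose that the minimizer $\nu$ is weakly nested. Choose $k_i$ with $G_i(k_i)=m_i$. By \eqref{opt} and the uniqueness in Lemma \ref{potential}, we have $f'(\nu_i)-f'(\nu_{i+1})=k_i$. So $\nu$ solves \eqref{red}. Hence $\nu=\hat\nu$, and \eqref{test} holds.
\end{proof}

\subsection{Discrete nestedness of the solutions}
By Theorem \ref{exact}, nestedness can be proved by estimating $\hat\nu$, and for this we may use \eqref{red} without knowing anything about the minimizer. Define
\[
\beta_0=0,\qquad\beta_i=G_i(0)=\mu\big(\{x:c(x,y_i)\le c(x,y_{i+1})\}\big)\quad(1\le i\le N-1),\qquad\beta_N=1.
\]
Let $\beta:[0,N]\to[0,1]$ be the piecewise affine interpolation of these values; it need not be monotone. We denote by $\beta^-$ its greatest convex minorant and by $\beta^+$ its least concave majorant.

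\begin{defn}
Let $1\le i\le N-1$. An \emph{$i$-chord} is a nondecreasing affine function $\ell$ which agrees with $\beta$ at some point of $[0,i]$ and at some point of $[i+1,N]$. Its slope is denoted by $\ell'$.
\end{defn}

Between the two points of agreement we have $\beta^-\le\ell\le\beta^+$. In particular, $0\le\ell(i)\le\ell(i+1)\le1$.

\begin{prop}\label{chord}
Suppose that $\nu\in\PY$ satisfies
\begin{equation}\label{sign}
(m_r-\beta_r)(\nu_{r+1}-\nu_r)\ge0\qquad\text{for }1\le r\le N-1.
\end{equation}
Then, for $1\le i\le N-1$, the affine function $\ell$ with $\ell(i)=m_i$ and $\ell'=\nu_{i+1}$ is an $i$-chord, and so $\beta^-(i)\le m_i\le\beta^+(i)$. The solution $\hat\nu$ of \eqref{red} satisfies \eqref{sign}, whatever the congestion function.
\end{prop}

\begin{proof}
We first show that $\ell$ meets $\beta$ on $[0,i]$. This is clear if $m_i=\beta_i$. If $m_i>\beta_i$, let $j<i$ be the largest index with $m_j\le\beta_j$; it exists since $m_0=\beta_0$. By \eqref{sign}, $\nu_{j+1}\le\dots\le\nu_{i+1}$. Therefore
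\[
\ell(j)=m_i-(i-j)\nu_{i+1}\le m_j\le\beta_j,
\]
and $\ell-\beta$ vanishes somewhere in $[j,i]$. If $m_i<\beta_i$, the same argument applies with the inequalities reversed. The reflection
\begin{equation}\label{reflect}
m_r\mapsto1-m_{N-r},\qquad\beta_r\mapsto1-\beta_{N-r}
\end{equation}
permutes the products in \eqref{sign}, so $\ell$ also meets $\beta$ on $[i+1,N]$.

Finally, if $\hat m_r>\beta_r=G_r(0)$, then \eqref{red} and the monotonicity of $G_r$ give $f'(\hat\nu_r)<f'(\hat\nu_{r+1})$, that is, $\hat\nu_r<\hat\nu_{r+1}$. The case $\hat m_r<\beta_r$ is symmetric.
\end{proof}

For a given $f$, chords of small slope can be discarded. Write
\[
[a_r,b_r]=\{k\in I_r:\beta^-(r)\le G_r(k)\le\beta^+(r)\},\qquad
w_{pj}=\begin{cases}b_p+\dots+b_{j-1}&\text{if }p<j,\\0&\text{if }p=j,\\-(a_j+\dots+a_{p-1})&\text{if }p>j,\end{cases}
\]
and let $\underline\nu_j$ be the unique positive number such that
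\begin{equation}\label{lower}
\sum_{p=1}^N(f')^{-1}\big(f'(\underline\nu_j)+w_{pj}\big)=1.
\end{equation}
For the entropy $f(s)=s\ln s$, this reads $\underline\nu_j=1/\sum_pe^{w_{pj}}$. The next proof refines the normalization argument of \cite[Proposition 8]{NP} and \cite[Proposition 3.1]{AOP}.

\begin{prop}\label{bounds}
We have $\hat\nu_j\ge\underline\nu_j>\nu_j^0$ for $2\le j\le N$.
\end{prop}

\begin{proof}
By \eqref{red} and Proposition \ref{chord}, $f'(\hat\nu_r)-f'(\hat\nu_{r+1})\in[a_r,b_r]$ for every $r$. Summing these relations gives $f'(\hat\nu_p)\le f'(\hat\nu_j)+w_{pj}$, so that
\[
1=\sum_p\hat\nu_p\le\sum_p(f')^{-1}\big(f'(\hat\nu_j)+w_{pj}\big).
\]
The left side of \eqref{lower} is strictly increasing in $\underline\nu_j$, and the first inequality follows. Next, $|g_r|\le M_c(y_{r+1}-y_r)$ gives
\[
w_{pj}\le M_c|y_p-y_j|\le M_c|y_p-y_1|+M_c|y_j-y_1|.
\]
The last inequality is strict for $p=j$, since $M_c>0$ by \ref{H1}. Hence $\sum_p(f')^{-1}(f'(\nu_j^0)+w_{pj})<1$, which is the second inequality.
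\end{proof}

We can now give a condition which is expressed directly in terms of the data.

\begin{thm}\label{main}
Assume that, for $1\le i\le N-2$,
\begin{equation}\label{new}
D_i(\ell(i))\le\ell'\qquad\text{for every $i$-chord $\ell$ with }\ell'\ge\underline\nu_{i+1}.
\end{equation}
Then the minimizer of \eqref{cong} equals $\hat\nu$ and is weakly nested. It is discretely nested if, moreover, the same chords satisfy $D_\mu^{\min}(y_i,k)<\ell'$ whenever $G_i(k)=\ell(i)>0$. Both hypotheses are consequences of \eqref{old}.
\end{thm}

\begin{proof}
By Propositions \ref{chord} and \ref{bounds}, the affine function with $\ell(i)=\hat m_i$ and $\ell'=\hat\nu_{i+1}$ is one of the chords in \eqref{new}. So \eqref{test} holds and Theorem \ref{exact} applies. The second assertion follows from \eqref{strict}. The third follows from Lemma \ref{compare}(b), since $\ell'\ge\underline\nu_{i+1}>\nu_{i+1}^0$.
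\end{proof}

\subsection{Nestedness for arbitrary congestion}
The function $f$ enters \eqref{new} only through the restriction on the slope. Dropping this restriction gives the \emph{chord condition}
\begin{equation}\label{CC}
D_i(\ell(i))\le\ell'\qquad\text{for all }1\le i\le N-2\text{ and all $i$-chords }\ell.
\end{equation}
To show that it is optimal, we consider for $\theta\in(0,\infty)^{N-1}$ the cost
\[
c^\theta(x,y_j)=c(x,y_1)+\sum_{r<j}\theta_rg_r(x).
\]
Every agent ranks adjacent strategies in the same way under $c^\theta$ as under $c$; only the intensity of the preference changes. The sets $S_i(m)$ and the functions $D_i$ and $\beta$ are the same for all of these costs. We need the following converse to Proposition \ref{chord}, which is proved in Appendix \ref{app}.

\begin{lem}\label{realize}
Suppose that $\beta$ is not affine, and let $\ell$ be an $i$-chord with $1\le i\le N-2$. Then there are measures $\nu\in\PY$ with positive weights, satisfying all the inequalities \eqref{sign} strictly, for which $(m_i,m_{i+1})$ is arbitrarily close to $(\ell(i),\ell(i+1))$.
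\end{lem}

\begin{thm}\label{sharp}
Under \ref{H2}, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item The chord condition \eqref{CC} holds.
\item For every congestion function and every $\theta$, the minimizer of \eqref{cong} with cost $c^\theta$ is weakly nested.
\item There is a congestion function such that, for every $\theta$, the minimizer with cost $c^\theta$ is weakly nested.
\end{enumerate}
If $\beta$ is convex or concave, they are also equivalent to the following.
\begin{enumerate}[label=(\roman*),start=4]
\item For every congestion function, the minimizer with the original cost $c$ is weakly nested.
\end{enumerate}
When the $g_i$ are affine, ``weakly'' may be replaced by ``discretely'' throughout.
\end{thm}

\begin{proof}
Theorem \ref{main} applied to $c^\theta$ shows that (i) implies (ii), and (ii) contains both (iii) and (iv). The last assertion is Lemma \ref{compare}(c). It remains to deduce (i) from (iii), or from (iv) when $\beta$ is convex or concave.

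If $\beta$ is affine, then it is the only $i$-chord, and the uniform measure solves \eqref{red} for every $f$. In this case \eqref{CC} is the same as \eqref{test}, and Theorem \ref{exact} gives the result. Otherwise, by Lemma \ref{realize} and the closedness in Lemma \ref{compare}(a), it is enough to prove that any $\nu$ with positive weights which satisfies \eqref{sign} strictly is weakly nested. Fix such a $\nu$, and choose $k_r$ with $G_r(k_r)=m_r$. The three numbers
\[
k_r,\qquad\beta_r-m_r,\qquad\nu_r-\nu_{r+1}
\]
are nonzero and have the same sign.

Assume (iii), with congestion function $f$. Then
\[
\theta_r=\frac{f'(\nu_r)-f'(\nu_{r+1})}{k_r}
\]
is positive. Passing from $c$ to $c^\theta$ replaces $G_r(k)$ by $G_r(k/\theta_r)$, so $\nu$ solves the reduced system for $c^\theta$. By the necessity part of Theorem \ref{exact}, it is weakly nested.

Now assume (iv), with $\beta$ convex. Proposition \ref{chord} gives $m_r\ge\beta^-(r)=\beta_r$. Hence every $k_r$ is negative, and $\nu_1<\dots<\nu_N$. We may therefore choose a piecewise affine increasing bijection $\varphi:\R\to\R$, with finitely many pieces, such that $\varphi(\ln\nu_r)-\varphi(\ln\nu_{r+1})=k_r$ for all $r$. Then $f(s)=\int_0^s\varphi(\ln t)\,dt$ is a congestion function for which $\nu$ solves \eqref{red}, and we conclude as before. If $\beta$ is concave, the $k_r$ are positive, the weights are strictly decreasing, and the same construction applies.
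\end{proof}

Consequently, \eqref{CC} is the weakest sufficient condition that can be stated in terms of the sets $S_i(m)$ and the function $\beta$ alone. We do not claim that (iv) implies (i) for general $\beta$.

The chord condition also reaches energies which are excluded in \cite{AOP}, such as $\sum_i\nu_i^2$ or a common capacity constraint on all strategies. For these, some weights may vanish.

\begin{cor}\label{symmetric}
Assume \eqref{CC}. Let $\F:\PY\to(-\infty,+\infty]$ be convex, lower semicontinuous, somewhere finite, and invariant under permutations of the weights. Then \eqref{var} has a weakly nested minimizer.
\end{cor}

\begin{proof}
Extend $\F$ by $+\infty$ to $\R^N$, and let $\nu$ minimize $\F(\nu)-\sum_r\Phi_r(m_r)$, with $\Phi_r$ as in the proof of Theorem \ref{exact}. The $\Phi_r$ are finite on $\R$. The sum rule for subdifferentials thus provides $p\in\partial\F(\nu)$ such that $k_r=p_r-p_{r+1}$ satisfies $G_r(k_r)=m_r$ for every $r$. Testing the subgradient inequality with the vector obtained by exchanging $\nu_r$ and $\nu_{r+1}$ gives $k_r(\nu_{r+1}-\nu_r)\le0$. Whenever $m_r\ne\beta_r$, the number $k_r$ is nonzero and has the sign of $\beta_r-m_r$, so \eqref{sign} holds. By Proposition \ref{chord} and \eqref{CC}, $\nu$ is weakly nested. By Lemma \ref{potential}, $-p$ is a subgradient of $\W(\mu,\cdot)$ at $\nu$, and so $\nu$ solves \eqref{var}.
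\end{proof}

The criterion is simplest when all agents agree on the ranking of the strategies, as they do in the national park model of \cite[Section 3.1]{AOP}.

\begin{cor}\label{vertical}
Assume \ref{H2}, and suppose that $c(x,y_{i+1})<c(x,y_i)$ for all $x$ and $i$. Then the minimizer of \eqref{cong} is weakly nested for every congestion function if and only if
\begin{equation}\label{ray}
D_i(m)\le\frac mi\qquad\text{for }1\le i\le N-2\text{ and }0<m\le\frac iN.
\end{equation}
\end{cor}

\begin{proof}
Here $\beta$ vanishes on $[0,N-1]$, so it is convex, and $\beta^+(t)=t/N$. By Theorem \ref{sharp}, we need only check that \eqref{ray} is equivalent to \eqref{CC}. An $i$-chord vanishes somewhere in $[0,i]$, so $\ell'\ge\ell(i)/i$; also $\ell(i)\le i/N$. Thus \eqref{ray} implies \eqref{CC}. Conversely, for $0<m\le i/N$, the function $\ell(t)=mt/i$ meets $\beta$ at $0$ and in $[N-1,N]$. It is an $i$-chord, and \eqref{CC} gives \eqref{ray}.
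\end{proof}

\subsection{Examples}
We begin with a family of bilinear models in which \eqref{ray} can be evaluated exactly.

\begin{exm}\label{cube}
Let $X=(0,1)^d$ and $d\mu=\prod_{p}\alpha_px_p^{\alpha_p-1}\,dx$ with $\alpha_p>0$. Let $c(x,y_i)=-x\cdot z_i$, where the vectors $e_i=z_{i+1}-z_i$ have positive coordinates. For fixed $i$, put
\[
\rho_p=\frac{(e_{i+1})_p}{(e_i)_p},\qquad\rho=\max_p\rho_p,\qquad\Lambda_i=\prod_{p=1}^d\Big(\frac\rho{\rho_p}\Big)^{\alpha_p}.
\]
We claim that \emph{the minimizer of \eqref{cong} is discretely nested for every congestion function if and only if $\Lambda_i\le1+1/i$ for $1\le i\le N-2$.}

Write $S=S_i(m)=\{x\in X:x\cdot e_i\le t\}$. This set is contained in $S'=\{x\in X:x\cdot e_{i+1}\le\rho t\}$. The diagonal map $x\mapsto(\rho_px_p/\rho)_p$ sends $S'$ into $S$ and divides $\mu$-measure by $\Lambda_i$. Hence
\[
D_i(m)\le\mu(S')-m\le(\Lambda_i-1)m.
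\]
For small $t$, the sets $S$ and $S'$ are simplices, the map sends $S'$ onto $S$, and $\sup_Sx\cdot e_{i+1}=\rho t$. Both inequalities are then equalities. The claim follows from Corollary \ref{vertical} and Lemma \ref{compare}(c).

In \cite[Example 3.3]{AOP}, $\mu$ is uniform on $(0,1)^2$ and $z_i=(y_i,F(y_i))$, with $F$ increasing and convex. Let $s_i=(F(y_{i+1})-F(y_i))/(y_{i+1}-y_i)>0$. Then $\Lambda_i=s_{i+1}/s_i$, and our criterion says that \emph{the sequence $s_i/i$ is nonincreasing}. For $F(y)=y^2/A$ and $y_i=i/N$, we have
\[
\frac{s_i}i=\frac1{AN}\Big(2+\frac1i\Big).
\]
The minimizer is thus discretely nested for every $A>0$, every $N$ and every congestion function. In \cite{AOP} this is obtained for the entropy and $A>e^2$.
\end{exm}

The normalization $y_1=0$ also appears in \cite[Example 3.3]{AOP}, so we examine the shifted grid as well. It behaves differently, and shows both the use of $\underline\nu_j$ and the necessity part of Theorem \ref{exact}.

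\begin{exm}
Keep the uniform measure and $F(y)=y^2/A$, but let $y_i=(i-1)/N$. Now $s_i=(2i-1)/(AN)$, so for every $A$ nestedness fails for some congestion function. For $f(s)=s\ln s$, we claim that \emph{the minimizer is discretely nested for all $N$ if $A\ge8/5$, and is not weakly nested for large $N$ if $A<1$.}

We have $g_r=-(x_1+s_rx_2)/N$ and $\beta^+(r)=r/N$. The set $\{x_1+s_rx_2\le r/N+s_r\}$ has mass at least $r/N$, so $0\le-a_r\le(r/N+s_r)/N$, while $b_r=0$. Consequently
\[
w_{pj}\le w_{p1}\le\frac{p(p-1)}{2N^2}+\frac{(p-1)^2}{AN^2}\le\Big(\frac12+\frac1A\Big)\Big(\frac{p-1/2}N\Big)^2.
\]
The midpoint rule underestimates the integral of a convex function. For $A\ge8/5$ we therefore get
\[
\frac1{N\underline\nu_j}\le\int_0^1e^{9y^2/8}\,dy=\sum_{n\ge0}\frac{(9/8)^n}{n!\,(2n+1)}<1.55<A.
\]
Within $X$, the set $\{x_1+s_ix_2\le t\}$ lies in $\{x_1+s_{i+1}x_2\le t+s_{i+1}-s_i\}$, whose horizontal slices are longer by at most $(s_{i+1}-s_i)(1-x_2)$. This gives $D_i\le(s_{i+1}-s_i)/2=1/(AN)$, as in \cite[Example 2.6]{AOP}. Theorem \ref{main} and Lemma \ref{compare}(c) prove the first claim.

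Now fix $A<1$ and let $N$ be large. For $m\le1/N$, the set $S_1(m)$ is a thin triangle or trapezoid along the left side of the square, according as $m\le s_1/2$ or not. Since $s_2=3s_1$, we find $D_1(m)=\min\{2m,s_1\}$. By \eqref{red}, the weights $\hat\nu_j$ increase and $\hat\nu_2/\hat\nu_1\le e^{(1+s_1)/N}<2$. In particular, $\hat\nu_1\le1/N$ and $\hat\nu_2\le1/(N-1)<s_1$. So $D_1(\hat m_1)>\hat\nu_2$, and Theorem \ref{exact} proves the second claim.
\end{exm}

\section{A continuum of strategies}\label{sec:cont}

We finally turn to the setting of \cite[Section 3.2]{NP}. Let $Y=[\underline y,\overline y]$, and let $c\in C^2(\overline X\times Y)$ satisfy $D_x\partial_yc\ne0$. Let $\mu$ be absolutely continuous, and assume \ref{H2}. For a congestion function $f$, consider
\begin{equation}\label{contprob}
\min_\nu\Big\{\W(\mu,\nu)+\int_Yf(\nu(y))\,dy\Big\},
\end{equation}
where $\nu$ ranges over the probability densities on $Y$.

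\subsection{Nestedness of the solutions}
The level sets of $\partial_yc(\cdot,y)$ are $\mu$-null, so $G(y,k)=\mu(\{\partial_yc(\cdot,y)\ge k\})$ is jointly continuous. By \ref{H2}, $G(y,\cdot)$ is a decreasing bijection from the interval $\partial_yc(\overline X,y)$ onto $[0,1]$. Its inverse $q(y,m)$ is bounded and has a closed graph, and is therefore continuous on $Y\times[0,1]$. Put
\[
S(y,m)=\{x\in X:\partial_yc(x,y)\ge q(y,m)\},\qquad\beta(y)=G(y,0).
\]
A positive density with distribution function $m$ is \emph{weakly nested} if $S(y_0,m(y_0))\subset S(y_1,m(y_1))$ whenever $\underline y<y_0<y_1<\overline y$. It is \emph{nested}, in the sense of \cite{CMP,NP}, if moreover $\partial_yc(\cdot,y_1)>q(y_1,m(y_1))$ on the first set. When $\partial_yc$ is affine in $x$, the two notions agree, by the half-space argument in Lemma \ref{compare}(c).

Let $\Gamma$ be the graph of $\beta$, completed by the segments $\{\underline y\}\times[0,\beta(\underline y)]$ and $\{\overline y\}\times[\beta(\overline y),1]$. A \emph{chord} is now a segment of finite positive slope with both endpoints on $\Gamma$.

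\begin{thm}\label{cont}
Assume that $S(y_0,m_0)\subset S(y_1,m_1)$ whenever $\underline y<y_0<y_1<\overline y$ and the points $(y_0,m_0)$ and $(y_1,m_1)$ lie on a common chord. Then, for every congestion function, \eqref{contprob} has a unique minimizer, which is positive and weakly nested.
\end{thm}

\begin{proof}
We first solve the analogue of \eqref{red}, using the map which is iterated numerically in \cite[Section 4.1]{NPnote}, following \cite{BC14}. For $m\in C(Y;[0,1])$, let
\[
v_m(y)=\int_{\underline y}^yq(t,m(t))\,dt,\qquad\nu_m=(f')^{-1}(C_m-v_m),
\]
where the constant $C_m$ makes $\nu_m$ a probability density. By monotonicity,
\[
\big|C_m-f'\big(1/(\overline y-\underline y)\big)\big|\le\|v_m\|_\infty,\qquad|C_m-C_{\tilde m}|\le\|v_m-v_{\tilde m}\|_\infty.
\]
The map sending $m$ to the distribution function of $\nu_m$ is thus continuous on $C(Y;[0,1])$, and its values are uniformly Lipschitz. By Schauder's theorem it has a fixed point $m$. Write $v=v_m$ and $\hat\nu=\nu_m=m'>0$. Where $m>\beta$ we have $v'=q(y,m)<0$, so $m$ is convex on every interval on which $m>\beta$. Likewise, it is concave on every interval on which $m<\beta$.

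Next we show that $\hat\nu$ is weakly nested. Fix $\underline y<y_0<y_1<\overline y$. If $m-\beta$ has zeros in $[y_0,y_1]$, we cut the interval at the first and the last of them. As inclusion is transitive, we may then assume either that $m=\beta$ at both $y_0$ and $y_1$, or that $m-\beta$ has no zero in $(y_0,y_1)$. It suffices to show that $(y_0,m(y_0))$ and $(y_1,m(y_1))$ lie on a chord, and in the first case this is clear.

In the second case, suppose that $m>\beta$ on $(y_0,y_1)$; the other sign is symmetric. Let $(a,b)\supset(y_0,y_1)$ be the largest open interval in $Y$ on which $m>\beta$, and let $\ell$ be the affine function which agrees with $m$ at $y_0$ and $y_1$. Then $\ell\ge\beta$ at $y_0$ and $y_1$, and by convexity $\ell\le m$ at $a$ and $b$. We have $m(a)=\beta(a)$, even if $a=\underline y$, since then $0=m(a)\ge\beta(a)\ge0$. So $\ell$ meets $\beta$ in $[a,y_0]$. If $\ell(b)\le\beta(b)$, it also meets $\beta$ in $[y_1,b]$. Otherwise $\beta(b)<\ell(b)\le m(b)$, which forces $b=\overline y$, and $(b,\ell(b))$ lies on a vertical part of $\Gamma$. In each case we have found the chord.

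It remains to check optimality. The sets $S_y=S(y,m(y))$ increase with $y\in(\underline y,\overline y)$. Let $T(x)$ be the infimum of those $y$ for which $x\in S_y$, with $T(x)=\overline y$ if there are none. Since $\{T<y\}=\bigcup_{t<y}S_t$ has mass $m(y)$, the map $T$ pushes $\mu$ forward to $\hat\nu$. The derivative of $y\mapsto c(x,y)-v(y)$ is negative for $y<T(x)$ and nonnegative for $y>T(x)$, so this function is minimal at $T(x)$. For every probability density $\nu$, it follows that
\[
\W(\mu,\nu)\ge\W(\mu,\hat\nu)+\int_Yv\,(\nu-\hat\nu)\,dy.
\]
On the other hand, $f'(\hat\nu)=C_m-v$ gives
\[
\int_Yf(\nu)\,dy\ge\int_Yf(\hat\nu)\,dy-\int_Yv\,(\nu-\hat\nu)\,dy,
\]
strictly unless $\nu=\hat\nu$ almost everywhere. Adding the two inequalities completes the proof.
\end{proof}

\subsection{The quarter disk}
For $\underline y=0$ and $f(s)=s\ln s$, the next result answers the question in \cite[Remark 13]{NP}. The wedge estimate in its proof is that of \cite[Example 5]{NP}.

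\begin{cor}\label{disk}
Let $\mu$ be uniform on $X=\{x\in\R^2:x_1,x_2>0,\ |x|<1\}$, and let $c(x,y)=-x_1\cos y-x_2\sin y$. For all $0\le\underline y<\overline y\le\pi/2$ and every congestion function, the minimizer of \eqref{contprob} is nested.
\end{cor}

\begin{proof}
We have $\partial_yc=x_1\sin y-x_2\cos y$, and hence $\beta(y)=2y/\pi$. The left endpoint of a chord lies on or below this line, and the right endpoint on or above it. So every chord has slope at least $2/\pi$. Since $\partial_yc$ is linear in $x$, by Theorem \ref{cont} it suffices to prove that $S(y_0,m_0)\subset S(y_1,m_1)$ whenever $0<y_0<y_1<\pi/2$ and $m_1-m_0\ge\frac2\pi(y_1-y_0)$. We may assume $m_0>0$, as $S(y_0,0)$ is empty.

The line bounding $S(y_0,m_0)$ has direction $(\cos y_0,\sin y_0)$, and enters the quadrant at a point $P$ on one of the two nonnegative half-axes. For $x\in X$, let $\alpha(x)\in(-\pi/2,\pi)$ be the polar angle of $x-P$. Then
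\[
\partial_yc(x,y)-\partial_yc(P,y)=|x-P|\sin(y-\alpha(x)).
\]
Thus $S(y_0,m_0)=\{\alpha\le y_0\}$, and this set is contained in $S'=\{\alpha\le y_1\}$, which is a superlevel set of $\partial_yc(\cdot,y_1)$. If $y_0<\alpha(x)\le y_1$, then both $P$ and $x-P$ have nonnegative coordinates, so $|x-P|\le|x|<1$. The difference of the two sets therefore lies in a sector of radius $1$ and angle $y_1-y_0$. Hence
\[
\mu(S')\le m_0+\frac4\pi\cdot\frac{y_1-y_0}2\le m_1,
\]
and $S'\subset S(y_1,m_1)$, as required.
\end{proof}

\begin{rem}
The conclusion survives discretization. Divide $[\underline y,\overline y]$ into $N$ intervals of length $h$, and let the $y_i$ be their midpoints. Then $g_i=2\sin(h/2)\,\partial_yc(\cdot,\underline y+ih)$. All increments $\beta_{i+1}-\beta_i$ are at least $2h/\pi$, while the wedge estimate gives $D_i\le2h/\pi$. So \eqref{CC} holds, and the minimizer of \eqref{cong} is discretely nested for every $N$ and every congestion function.
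\end{rem}

\begin{thebibliography}{99}

\bibitem{AOP}
Omar Abdul Halim, Daniyar Omarov, and Brendan Pass.
\newblock Semi-discrete multi-to-one dimensional variational problems.
\newblock {\em ESAIM Math. Model. Numer. Anal.}, 60(2):1055--1079, 2026. arXiv:2508.09490.

\bibitem{AP}
Omar Abdul Halim and Brendan Pass.
\newblock Multi-to one-dimensional screening and semi-discrete optimal transport.
\newblock arXiv:2506.21740, 2025.

\bibitem{BK}
Mohit Bansil and Jun Kitagawa.
\newblock A Newton algorithm for semi-discrete optimal transport with storage fees.
\newblock arXiv:1908.11533, 2019.

\bibitem{BC14}
Adrien Blanchet and Guillaume Carlier.
\newblock Remarks on existence and uniqueness of Cournot--Nash equilibria in the non-potential case.
\newblock {\em Math. Financ. Econ.}, 8(4):417--433, 2014.

\bibitem{BC16}
Adrien Blanchet and Guillaume Carlier.
\newblock Optimal transport and Cournot--Nash equilibria.
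\newblock {\em Math. Oper. Res.}, 41(1):125--145, 2016.

\bibitem{BS}
Giuseppe Buttazzo and Filippo Santambrogio.
\newblock A model for the optimal planning of an urban area.
\newblock {\em SIAM J. Math. Anal.}, 37(2):514--530, 2005.

\bibitem{CNOP}
Adrien Cances, Luca Nenna, Daniyar Omarov, and Brendan Pass.
\newblock Ordinary differential equations for regularized variational problems involving semi-discrete optimal transport.
\newblock arXiv:2604.03780, 2026.

\bibitem{CMN}
Pierre-Andr\'e Chiappori, Robert J. McCann, and Lars Nesheim.
\newblock Hedonic price equilibria, stable matching, and optimal transport: equivalence, topology, and uniqueness.
\newblock {\em Econom. Theory}, 42(2):317--354, 2010.

\bibitem{CMP}
Pierre-Andr\'e Chiappori, Robert J. McCann, and Brendan Pass.
\newblock Multi- to one-dimensional optimal transport.
\newblock {\em Comm. Pure Appl. Math.}, 70(12):2405--2444, 2017.

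\bibitem{JKT}
Matt Jacobs, Inwon Kim, and Jiajun Tong.
\newblock The $L^1$-contraction principle in optimal transport.
\newblock arXiv:2006.09557, 2020.

\bibitem{LS}
Flavien L\'eger and Maxime Sylvestre.
\newblock A synthetic approach to comparison principles for variational problems, with applications to optimal transport.
\newblock arXiv:2506.18884, 2025.

\bibitem{MR}
Michael Mussa and Sherwin Rosen.
\newblock Monopoly and product quality.
\newblock {\em J. Econom. Theory}, 18(2):301--317, 1978.

\bibitem{NP}
Luca Nenna and Brendan Pass.
\newblock Variational problems involving unequal dimensional optimal transport.
\newblock {\em J. Math. Pures Appl.}, 139:83--108, 2020. arXiv:1904.00939.

\bibitem{NPnote}
Luca Nenna and Brendan Pass.
\newblock A note on Cournot--Nash equilibria and optimal transport between unequal dimensions.
\newblock In {\em Optimal Transport Statistics for Economics and Related Topics}, pages 117--130. Springer, 2023. arXiv:2209.14888.

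\bibitem{S}
Filippo Santambrogio.
\newblock {\em Optimal Transport for Applied Mathematicians}.
\newblock Birkh\"auser, Cham, 2015.

\end{thebibliography}

\appendix
\section{Realization of the chords}\label{app}

Here we prove Lemma \ref{realize}. We say that an affine function $\ell$ \emph{crosses} $\beta$ on an interval if $\ell-\beta$ takes both positive and negative values there. If the interval has integer endpoints, both signs are then taken at integers. Let $E$ be the finite set consisting of the numbers $\beta_r$ and $r\beta_1$, for $0\le r\le N$. We first construct the cumulative masses to the left of a given edge.

\begin{lem}\label{left}
Let $1\le r\le N-2$, and let $\ell$ be an affine function with $\ell'>0$ and $\ell(r)\notin E$ which crosses $\beta$ on $[0,r]$. Then there are numbers $0=m_0<m_1<\dots<m_{r+1}$ such that $m_r=\ell(r)$, $m_{r+1}=\ell(r+1)$ and
\[
(m_j-\beta_j)(m_{j+1}-2m_j+m_{j-1})>0\qquad\text{for }1\le j\le r.
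\]
\end{lem}

\begin{proof}
Put $m=\ell(r)$. This number is positive, since $\ell$ is increasing and exceeds $\beta\ge0$ somewhere in $[0,r]$. For $0\le j<r$ let $\sigma_j=(m-\beta_j)/(r-j)$, and let $\sigma_-$ and $\sigma_+$ be the smallest and the largest of these numbers. A line through $(r,m)$ lies strictly below $\beta$ at $j$ exactly when its slope exceeds $\sigma_j$, and strictly above exactly when its slope is less than $\sigma_j$. Since $m\ne\beta_r$ and $\ell$ crosses $\beta$, we have
\begin{equation}\label{alt}
\text{either}\quad m>\beta_r\ \text{ and }\ \ell'>\sigma_-,\qquad\text{or}\quad m<\beta_r\ \text{ and }\ \ell'<\sigma_+.
\end{equation}
For $r=1$ we have $\sigma_\pm=m$, and \eqref{alt} is the required inequality.

Let $r\ge2$, and argue by induction. As $m\ne r\beta_1$, we have $\sigma_0\ne\sigma_1$; moreover $\sigma_0>0$. The open interval $J=(\max\{\sigma_-,0\},\sigma_+)$ is therefore nonempty. By \eqref{alt} and $\ell'>0$, the numbers $\lambda\in J$ such that
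\[
(m-\beta_r)(\ell'-\lambda)>0
\]
form a nonempty open interval. Choose one of them with $m-\lambda\notin E$. The line of slope $\lambda$ through $(r,m)$ crosses $\beta$ on $[0,r-1]$, because $\sigma_-<\lambda<\sigma_+$. The induction hypothesis provides $m_0,\dots,m_r$, with $m_{r-1}=m-\lambda$ and $m_r=m$. Appending $m_{r+1}=\ell(r+1)$ completes the construction.
\end{proof}

\begin{proof}[Proof of Lemma \ref{realize}]
We may assume that $\ell'>0$. Indeed, suppose that $\ell$ is a constant $h$. If $h>0$, let $s\in(0,i]$ be the first point at which $\beta=h$, and pick $t\ge i+1$ with $\beta(t)=h$. The lines through $(s',\beta(s'))$ and $(t,h)$ are $i$-chords of positive slope which converge to $\ell$ as $s'\uparrow s$. If $h=0$, let $t\in[i+1,N)$ be the last zero of $\beta$, and use the lines through $(0,0)$ and $(t',\beta(t'))$ with $t'\downarrow t$.

Next we perturb $\ell$ so that it crosses $\beta$ on both $[0,i]$ and $[i+1,N]$. In each of these two intervals we prescribe one value of an affine function $\eta$. If $\ell-\beta$ takes a nonzero value there, of sign $\sigma=\pm1$, we require $\eta=-\sigma$ at a chosen zero of $\ell-\beta$ in the interval. If $\ell-\beta$ vanishes on the whole interval, we require $\eta=0$ at its midpoint. The two points are distinct, so $\eta$ exists. The second alternative cannot occur twice, since $\beta$ is not affine; hence $\eta\not\equiv0$. For small $\varepsilon>0$, the function $\ell+\varepsilon\eta$ then has positive slope and crosses $\beta$ on both intervals.

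These properties persist under small perturbations. We may thus also assume that $\ell(i)\notin E$, and that $1-\ell(i+1)$ avoids the finite set associated in the same way with the reflected function $t\mapsto1-\beta(N-t)$. Lemma \ref{left} with $r=i$ gives $0=m_0<\dots<m_{i+1}$, for which \eqref{sign} is strict at the indices $1,\dots,i$. Applied after the reflection \eqref{reflect}, with $r=N-i-1$, it gives $m_i<\dots<m_N=1$, for which \eqref{sign} is strict at $i+1,\dots,N-1$. Both sequences agree with $\ell$ at $i$ and $i+1$. Together they are the cumulative masses of the required measure.
\end{proof}

\end{document}
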